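# A Parallel Level Bundle Method and Oracle Lower Bounds for Lagrangian Relaxation with Sparse Unknown Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian relaxation of $m$ coupling constraints splits a problem into $\omega$ subproblems. In scheduling models a subproblem may interact with almost every constraint, although each of its solutions uses only a few. We study how many subproblem evaluations, and how much parallel time, are needed when these interactions have to be discovered. Multipliers range over a box, subgradients are bounded, and only evaluations are counted.

Suppose that $\omega\le m$ and that each subproblem has at most $e^k$ solutions, or that each solution touches at most $k/\log(3m)$ constraints. We give a randomized level bundle method that reaches accuracy $\varepsilon$ with $\tilde O(k^{1/2}m+k^{1/4}\omega\sqrt m)$ evaluations in $\tilde O(k^{1/4}\sqrt m)$ parallel rounds, with polylogarithmic dependence on $1/\varepsilon$. The standard cutting plane bounds are $\tilde O(\omega m)$ evaluations and $\tilde O(m)$ rounds. For every $\delta>0$ we show that both new bounds are optimal up to a factor $m^\delta$, for a suitable polylogarithmic $k$ and $\varepsilon=1/(4m)$. The lower bounds cover all randomized methods with polynomially many processes, including asynchronous ones.

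**Keywords:** bundle methods, parallel programming, Lagrangian relaxation, oracle complexity

**MSC 2020:** 90C06; 90C25, 90C60, 65Y05

## 1. Introduction

Consider objects $v\in V=\{1,\dots,\omega\}$ with compact ground sets $\Omega_v$ that share $m$ resources,

$$(P)\qquad \text{maximize } \sum_{v\in V}h_v(x_v)\quad\text{subject to}\quad \sum_{v\in V}A_{\bullet,v}x_v=b,\quad x_v\in\Omega_v .$$

Relaxing the coupling constraints and restricting the multipliers to a box $Y$ gives

$$(D)\qquad \min_{y\in Y}\ f(y):=b^Ty+\sum_{v\in V}f_v(y),\qquad f_v(y):=\max_{x_v\in\Omega_v}\ h_v(x_v)-y^TA_{\bullet,v}x_v .$$

An *evaluation* solves one subproblem for one multiplier vector.

Fischer and Helmberg [8] observed that a method need not evaluate all subproblems equally often, nor synchronously. They distinguish two situations. Under loose coupling, each subproblem depends on few known constraints. Under stronger coupling, it may depend on very many, but only a few matter for any particular solution. Their algorithm detects these interactions as it runs, and they prove that it converges. This leaves open how much can be saved in this way, by their method or by any other.

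We answer this question for sparse subproblem solutions. Sparsity is measured by a number $k$, defined in Section 2. For the train timetabling model of [8], $k$ is proportional to the number of time steps in one train's network. It does not depend on the number of trains or resources. Write $d=m+\omega$, and let $\tilde O$ hide powers of $\log(d/\varepsilon)$.

Theorem 12 gives a randomized method that uses

$$\tilde O\big(k^{1/2}d+k^{1/4}\omega\sqrt d\big)\ \text{ evaluations in }\ \tilde O\big(k^{1/4}\sqrt d\big)\ \text{ rounds.}$$

Theorem 16 gives lower bounds. Let $\omega\le m$, let $\varepsilon=1/(4m)$, and let $k$ be a sufficiently large fixed power of $\log m$, depending on $\delta>0$. The two theorems then show that the optimal time with $N_\Pi\le m^{O(1)}$ processes and unit time evaluations is

$$\frac{m+\omega\sqrt m}{N_\Pi}+\sqrt m, \tag{1.1}$$

up to a factor $m^\delta$. Within this factor, three conclusions follow.

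- For $\omega\ge\sqrt m$, about $\sqrt m$ evaluations per subproblem are necessary and sufficient on average. For smaller $\omega$, the whole sum costs no more than one function.
- The speedup is linear up to $\omega+\sqrt m$ processes and stops there.
- Unknown interactions are provably more expensive than known ones. If each $f_v$ depends on polylogarithmically many known coordinates, $\tilde O(\omega)$ evaluations suffice [7].

The algorithm maintains a level set of the cutting plane model and a *center* of this set, which carries an ellipsoid. Each iteration has four steps.

(a) **Coarse test:** check that no subproblem is grossly violated at the center.

(b) **Sampling:** evaluate a batch of subproblems at random perturbations of the accumulated centers. Subproblems that have contributed progress are drawn more often.

(c) **Insertion:** add the resulting cuts to the model one at a time.

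(d) **Accumulation:** if the model changed little, add the centers just visited to the running average.

The center travels a total distance of only $\tilde O(\sqrt k\,d)$. Therefore few iterations can change the model much, and the average over the other iterations is almost feasible. The averaged ellipsoid then provides the metric for the next phase.

We do not claim optimality for large $k$ or for $\omega>m$. The arithmetic of the master problem is not counted, and no numerical efficiency is claimed.

We now review related work. Cutting plane methods need $\tilde O(m)$ iterations [17, 18], and each iteration evaluates all subproblems. To our knowledge, these were the best published bounds with polylogarithmic dependence on $1/\varepsilon$ in our setting. Incremental and asynchronous bundle methods [8, 9, 19] skip evaluations, but do not come with better bounds of this type. The bound $\tilde O(\sum_v|J_v|)$ of Dong et al. [7] needs the set $J_v$ of all coordinates on which $f_v$ depends. It equals $\tilde O(\omega m)$ when every object may use every resource. The rates for sums [20], maxima [3] and parallel queries [1] are polynomial in $1/\varepsilon$. For the special case of bipartite matching with $n$ objects, Nisan [15] gives $O(n^{3/2})$ evaluations.

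Several tools are borrowed. The outer loop is a level method [11], and inscribed ellipsoids as centers go back to [17]. Our stability estimate is the Steiner point argument of [2], in the functional form of [16]. Gaussian averages of regularized minimizers also appear in [5], and Steiner points were recently used in level methods [12, 13]. Step (b) draws on perturbed leaders [10], on the comparison of nearby Gaussians as in [4], and on reweighting in the spirit of [6]. The lower bound uses a hidden chain [14], a shielding function [1], and a random assignment of the links to the subproblems [3]. These earlier constructions have dense gradients. We replace them by a sparse recursive one.

Section 2 fixes the model and the outer loop. Section 3 constructs the center, Section 4 presents and analyzes the algorithm, and Section 5 proves the lower bounds.

## 2. General Setting

Let $Y=[-1,1]^m$ or, for inequality constraints, $Y=[0,1]^m$. Let $\|b\|\le1$ and $0<\varepsilon\le\frac12$. Each $f_v$ is convex on $\mathbb R^m$. An evaluation at any $y\in\mathbb R^m$ returns $f_v(y)$ and a subgradient of norm at most $1$, chosen by a fixed measurable rule. Other bounds on the data reduce to these by scaling. A *round* is a set of evaluations whose arguments depend only on earlier rounds.

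**Definition 1** An instance has *sparsity level* $k\ge1$ if, for each $v$, all subgradients that may be returned for $f_v$ lie in a union of at most $e^k$ linear subspaces of dimension at most $k$.

Only $k$ is known to the algorithm. The condition holds if $|\Omega_v|\le e^k$. It also holds if every vector $A_{\bullet,v}x_v$ has at most $k/\log(3m)$ nonzero entries. Every instance has level $m$, so we assume $k\le m$.

We first evaluate all subproblems at $0$ and subtract constants so that $f_v(0)=0$. Put $z=(y,t)\in\mathbb R^d$ and $c_v(z)=f_v(y)-t_v$. An evaluation at $\bar y$ with subgradient $s$ gives the *cut*

$$\ell(z)=f_v(\bar y)+s^T(y-\bar y)-t_v .$$

Let $\mathcal C_v$ be the set of all cuts that can be obtained for $v$, so that $c_v=\max_{\ell\in\mathcal C_v}\ell$.

The collected cuts define a model $\check f=b^Ty+\sum_v\check f_v\le f$ and the lower bound $f_{\rm low}=\min_Y\check f$. The best value of $f$ found in $Y$ is $f_{\rm up}$. For a level $\alpha$ define

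$$Z_\alpha=\Big\{z:\ y\in Y,\ \|t\|_\infty\le2\sqrt m,\ b^Ty+\sum_vt_v\le\alpha\Big\},$$

$$Q=\{z\in Z_\alpha:\ \ell(z)\le0\text{ for all collected cuts }\ell\}.$$

Both sets lie in the ball of radius $2d$ about the origin.

**Observation 2** *If $f_{\rm low}\le\alpha-\varepsilon/4$, then $Q$ contains a ball of radius $\rho=\varepsilon/(16d^2)$.*

**Proof.** Move a minimizer of $\check f$ by at most $\rho$ in each coordinate, to a point $y'$ whose $\rho$-ball lies in $Y$. Put $t'_v=\check f_v(y')+2\rho$. The functions $\check f_v$ are $1$-Lipschitz and bounded by $\sqrt m$ in absolute value on $Y$. So the $\rho$-ball about $(y',t')$ satisfies all cuts and the bounds on $t$. On this ball the objective is at most

$$f_{\rm low}+(\omega+1)\rho\sqrt m+(3\omega+1)\rho\le f_{\rm low}+4d^2\rho\le\alpha. \qquad □$$

While $f_{\rm up}-f_{\rm low}>\varepsilon$, we perform a *level run* with $\alpha=(f_{\rm up}+f_{\rm low})/2$. The run ends as soon as a new cut raises $f_{\rm low}$ above $\alpha-\varepsilon/4$. Otherwise it has to produce a point $z\in Z_\alpha$ with $c_v(z)\le\varepsilon/(4\omega)$ for all $v$, and then $f(y)\le\alpha+\varepsilon/4$. Either outcome replaces the gap $\gamma$ by at most $\gamma/2+\varepsilon/4$. Hence $O(\log(d/\varepsilon))$ runs suffice.

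We use the parameters

$$L=\lceil C_0\log(d/\varepsilon)\rceil,\quad \Lambda=L\sqrt k,\quad \lambda=L\Lambda,\quad W=\lambda d,$$

$$\Gamma=6L^2W,\quad D=\lceil\sqrt\Gamma\,\rceil,\quad T=4LD,\quad N=40(D+\omega).$$

Here $C_0$ is a sufficiently large absolute constant. In particular, $e^{-L/2}$ times any of the fixed polynomials in $d$ and $L$ that occur below is less than $10^{-4}$. Note that

$$D\ge2L^2\sqrt d\ge2\lambda. \tag{2.1}$$

Throughout, $g,\xi,\zeta$ are independent standard Gaussian vectors in $\mathbb R^d$, and $\mathbb B$ is the unit ball. The *width* of $Q$ is $w(Q)=\mathbb E\max_{z\in Q}\langle g,z\rangle$. It is translation invariant and monotone in $Q$. The function $X\mapsto w(XQ)$ is sublinear, and $\operatorname{diam}Q\le3w(Q)$.

For convex $F$ and positive semidefinite $\Sigma\preceq\Sigma'$, Jensen's inequality gives

$$\mathbb EF(\Sigma^{1/2}g)\le\mathbb EF(\Sigma'^{1/2}g). \tag{2.2}$$

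## 3. A Stable Center for Nested Level Sets

**Definition 3** For a polytope $Q\subset\mathbb R^d$ with nonempty interior let

$$\Phi_Q(g)=\max\{\langle g,x\rangle+\lambda\log\det B:\ B\succ0,\ x+B\mathbb B\subseteq Q\},$$

with maximizer $(x(g),B(g))$. Put $\phi(B)=(B^{-1}+I/\lambda)^{-1}$ and

$$\Phi(Q)=\mathbb E\Phi_Q(g),\qquad x(Q)=\mathbb Ex(g),$$

$$U(Q)=\mathbb E\phi(B(g)),\qquad H(Q)=\mathbb EB(g)^{-1}+I/\lambda .$$

The matrix $B(g)$ is unique by strict concavity. The function $\Phi_Q$ is convex and Lipschitz, and $x(g)=\nabla\Phi_Q(g)$ almost everywhere. All expectations exist because $\|B(g)^{-1}\|$ grows at most exponentially in $\|g\|$. Since matrix inversion is operator convex,

$$U(Q)\preceq\lambda I,\qquad U(Q)^{-1}\preceq H(Q). \tag{3.1}$$

Write $Q=\{z:\ell_i(z)\le0\ \forall i\}$ with $a_i=\nabla\ell_i\ne0$. The inclusion in Definition 3 reads

$$\ell_i(x)+\|Ba_i\|\le0\quad\text{for all } i. \tag{3.2}$$

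By polar decomposition, the optimal value is unchanged if $B$ ranges over all matrices of positive determinant that satisfy (3.2).

The first lemma shows that $H(Q)$ maps $Q$ to a set of small width. Let $\kappa=\sqrt{2\log(2d^2+2d)}$.

**Lemma 4** *If $w(Q)\le W$, then $w(H(Q)Q)\le5\kappa d$.*

**Proof.** Fix $g$ and write $(x,B)$ for the maximizer. The constraints (3.2) are convex, strictly feasible, and differentiable near $(x,B)$. With $u_i=Ba_i/\|Ba_i\|$, the optimality conditions over all matrices give $\mu_i\ge0$, supported on the active constraints, such that

$$g=\lambda\sum_i\mu_ia_i,\qquad B^{-1}=\sum_i\mu_iu_ia_i^T .$$

By Carathéodory's theorem we may assume that at most $d^2+d$ of the $\mu_i$ are nonzero. Multiplying the second identity by $B$ and taking traces gives

$$d=\sum_i\mu_i\|Ba_i\|=-\sum_i\mu_i\ell_i(x).$$

For $z\in Q$ it follows that

$$\sum_i\mu_i|\langle a_i,z-x\rangle|\le-\sum_i\mu_i\big(\ell_i(z)+\ell_i(x)\big)=2d+\langle g,x-z\rangle/\lambda .$$

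Now $\langle\xi,B^{-1}(z-x)\rangle=\sum_i\mu_i\langle\xi,u_i\rangle\langle a_i,z-x\rangle$, and $\mathbb E\max_{i:\mu_i>0}|\langle\xi,u_i\rangle|\le\kappa$. Therefore

$$w(B^{-1}Q)\le\kappa\Big(2d+\max_{z,z'\in Q}\langle g,z'-z\rangle/\lambda\Big).$$

The average of the right hand side over $g$ is at most $4\kappa d$. The term $I/\lambda$ adds at most $d$. □

The second lemma shows that any movement of the center, and any violated cut, is paid for by a decrease of $\Phi$.

**Lemma 5** *Let $Q'\subseteq Q$ be polytopes with $w(Q)\le W$. Suppose that $Q'$ contains an ellipsoid of volume at least $(\rho/2d)^d\operatorname{vol}Q$. Put $\Delta=\Phi(Q)-\Phi(Q')$. Then*

(i) $0\le\Delta\le LW$,

(ii) $\|x(Q)-x(Q')\|\le L\Delta+10^{-4}$,

(iii) *every affine function $\ell$ with gradient $a$ and $\ell\le0$ on $Q'$ satisfies*

$$\ell(x(Q))+\tfrac12\|U(Q)a\|\le\|a\|\,(2L\Delta+10^{-4}).$$

**Proof.** Translate the center of the ellipsoid to $0$ and put $\delta(g)=\Phi_Q(g)-\Phi_{Q'}(g)$. Then

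$$0\le\delta(g)\le\max_{z\in Q}\langle g,z\rangle+\lambda d\log(2d/\rho).$$

This gives (i), and also $\delta(g)\le3W\|g\|+LW$.

Gaussian integration by parts gives $x(Q)-x(Q')=\mathbb E[g\,\delta(g)]$. For a unit vector $e$, split the expectation according to whether $\langle g,e\rangle\le L$. By the Cauchy–Schwarz inequality,

$$\mathbb E[\langle g,e\rangle\delta(g)]\le L\Delta+e^{-L^2/4}\big(\mathbb E\langle g,e\rangle^2\delta(g)^2\big)^{1/2}\le L\Delta+10^{-4}.$$

This proves (ii).

For (iii), let $(x,B)$ and $(x',B')$ be the maximizers for $Q$ and $Q'$ at $g$. Call $g$ *exceptional* if $\|B'e\|<\frac12\|Be\|$ for some vector $e$. Write $B'B^{-1}=OS$ with $O$ orthogonal and $S\succ0$, and let $s_j$ be the eigenvalues of $S$. By convexity, the pair

$$\big(\tfrac12(x+x'),\ \tfrac12(B+O^TB')\big)=\big(\tfrac12(x+x'),\ \tfrac12(I+S)B\big)$$

satisfies (3.2) for $Q$. Comparing its value with $\Phi_Q(g)$ gives

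$$\delta(g)\ge2\lambda\sum_j\log\frac{1+s_j}{2\sqrt{s_j}} .$$

All terms are nonnegative. If $g$ is exceptional, then some $s_j<\frac12$, so $\delta(g)\ge\lambda\log\frac98\ge\lambda/9$. Hence $\lambda\,\mathbb P(g\text{ exceptional})\le9\Delta$.

Since $\|\phi(B)a\|\le\min\{\|Ba\|,\lambda\|a\|\}$, every $g$ satisfies

$$-\ell(x')\ge\|B'a\|\ge\tfrac12\|\phi(B)a\|-\tfrac\lambda2\|a\|\,\mathbf 1[g\text{ exceptional}].$$

Taking expectations gives $\ell(x(Q'))+\frac12\|U(Q)a\|\le\frac92\Delta\|a\|$. Combining this with (ii) proves (iii). □

Volume ratios are invariant under linear maps. By Observation 2, the volume hypothesis of Lemma 5 therefore holds throughout a level run, in any linear coordinates.

## 4. The Parallel Level Bundle Algorithm

A level run consists of phases. Each phase halves a bound $\theta$ on the violation at an *anchor* $z_0\in Z_\alpha$ and then changes the coordinates linearly. Norms, gradients and widths always refer to the current coordinates.

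### 4.1. Global Objects and Data

For a cut $\ell$ put $\nu(\ell)=\theta-\ell(z_0)$ and $\hat\ell=\ell/\nu(\ell)$. Extend affine functions homogeneously by $\ell(z,\tau)=\langle\nabla\ell,z\rangle+\tau\ell(0)$, and define

$$\psi_v(z,\tau)=\sup_{\ell\in\mathcal C_v}\max\{\hat\ell(z,\tau),0\}.$$

**Definition 6** The data of a phase are *regular* if

$$\nu(\ell)>0\ \ (\ell\in\mathcal C_v,\ v\in V),\qquad \mathbb E\psi_v(\zeta,0)\le1\ \ (v\in V),\qquad w(Q)\le W .$$

Regular data satisfy $c_v(z_0)\le\theta$. They also satisfy

$$\|\nabla\hat\ell\|=\sqrt{2\pi}\ \mathbb E\max\{\langle\nabla\hat\ell,\zeta\rangle,0\}\le3. \tag{4.1}$$

So for $\tau\ge0$ the function $\psi_v$ is finite, sublinear, and $3$-Lipschitz in $z$.

At the start of a run, take any $z_0\in Q$, put $\theta=6d$, and divide the original coordinates by $2\sqrt d$. Then $w(Q)\le d$, $\nu(\ell)\ge3d$ and $\|\nabla\ell\|\le2\sqrt{2d}$. These data are regular.

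**Observation 7** *Let $Z=(z,\tau)$ with $\tau\ge1$. For $\gamma\ge0$, one evaluation either confirms $\psi_v(Z)\le\gamma$ or gives a cut with $\hat\ell(Z)>\gamma$. At most $L$ evaluations give a cut $\ell=\operatorname{cut}_v(Z)$ with*

$$\hat\ell(Z)\ge\min\{\psi_v(Z),4TD\}-10^{-2},$$

*where the null cut $\ell=\hat\ell=0$ is allowed.*

**Proof.** We have $\psi_v(Z)\le\gamma$ if and only if $\ell(Z)+\gamma\ell(z_0)\le\gamma\theta$ for all $\ell\in\mathcal C_v$. The largest left hand side is

$$(\tau+\gamma)\,c_v\Big(\frac{z+\gamma z_0}{\tau+\gamma}\Big),$$

and an evaluation at this point returns a maximizing cut. For the second claim, bisect on $[0,4TD]$. Return the cut of the last failed test, or the null cut if no test failed. □

Put $P(Q)=U(Q)/(2\Lambda)$, so that $\|P(Q)\|\le L/2$. The *gain* of a cut at $Q$ is

$$G(\ell,Q)=\max\big\{\hat\ell(x(Q))+\Lambda\|P(Q)\nabla\hat\ell\|-10^{-3},\ 0\big\}.$$

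When $Q$ shrinks to $Q'$, we call $6L(\Phi(Q)-\Phi(Q'))$ the *progress*.

During a phase the algorithm stores the number $\tau$ of accepted iterations, a vector $s$, a matrix $S$, and a credit $O_v$ for each subproblem.

### 4.2. The Algorithm

**Algorithm** *One phase of a level run:*

1. **Initialization.** Set $\tau$, $s$, $S$ and all $O_v$ to zero.

2. While $\tau<T$, put $x^0=x(Q)$ and perform the following iteration.

   (a) **Coarse test.** Test $\psi_v(x^0,1)\le D$ for all $v$ in parallel. If some test fails, add one violating cut to $Q$ and end the iteration. It is then *void*.

   (b) **Sampling.** Fix probabilities $p_v$ proportional to $1/\omega+O_v/\Gamma$. For $j=1,\dots,N$, independently and in parallel, draw $v_j\sim p$ and Gaussian vectors $\xi_j,\zeta_j$. Compute
   $$\ell_j=\operatorname{cut}_{v_j}\big(s+x^0+S\xi_j+LD\,\zeta_j,\ \tau+1\big).$$

   (c) **Insertion.** For $j=1,\dots,N$, let $Q_j$ be the current set $Q$, add $G(\ell_j,Q_j)$ to $O_{v_j}$, and add the cut $\ell_j$ to $Q$. As soon as the progress of this iteration exceeds $D$, discard the remaining samples and end the iteration. It is then *void*.

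   (d) **Accumulation.** The iteration is *accepted*. Set
   $$s\leftarrow s+\frac1N\sum_jx(Q_j),\qquad S\leftarrow S+\frac1N\sum_jP(Q_j),\qquad\tau\leftarrow\tau+1 .$$

3. **Update of the global data.** Put $\bar x=s/T$ and $\bar P=S/T$. Set $z_0\leftarrow(z_0+\bar x)/2$ and $\theta\leftarrow\theta/2$. Pass to the coordinates $z'=6\bar P^{-1/2}z$.

The condition $f_{\rm low}>\alpha-\varepsilon/4$ is checked after every added cut. If it never holds, phases are repeated until $\theta\le\varepsilon/(4\omega)$. Only steps (a) and (b) use evaluations.

### 4.3. Consistency of the Updating Scheme

Consider a phase that starts with regular data. We show that, with high probability, it either ends the run or passes regular data to the next phase.

**Observation 8** *The following statements hold as long as the run has not ended.*

(i) *The gain of an added cut is at most the progress it causes. The total progress of the phase is at most $\Gamma$.*

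(ii) *At most $2D$ iterations are void.*

(iii) *Every set $Q_j$ reached in step (c) satisfies, for all $v\in V$ and $\ell\in\mathcal C_v$,*

$$\|x(Q_j)-x^0\|\le D/3,\qquad\psi_v(x(Q_j),1)\le2D,\qquad G(\ell,Q_j)\le3D .$$

**Proof.** Part (i) follows from Lemma 5 (i), (iii) and (4.1). A void iteration makes progress at least $D/2$, and $\Gamma\le D^2$. This gives (ii).

The progress from the start of the iteration to $Q_j$ is at most $D$. So Lemma 5 (ii) gives the first bound in (iii). The second follows from the coarse test and (4.1). For the third, use $\Lambda\|P(Q_j)\nabla\hat\ell\|\le3\lambda/2\le D$. □

From now on, let $j$ run over all insertions of step (c) in the phase, including those in void iterations. Define

$$e_v(j)=\mathbb E_{\xi,\zeta}\ G\big(\operatorname{cut}_v(s+x^0+S\xi+LD\,\zeta,\ \tau+1),\ Q_j\big),$$

where $s,S,\tau,x^0$ belong to the iteration that contains $j$. This is the expected gain if subproblem $v$ is drawn at step $j$. The sampling rule keeps the sum of these gains small for every subproblem, even for one that is rarely drawn.

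**Lemma 9** *With probability at least $1-\omega e^{-L}$, either the run ends during step 2 or*

$$\sum_je_v(j)\le13LD(D+\omega)\qquad\text{for all }v\in V. \tag{4.2}$$

**Proof.** Fix $v$. Observation 8 gives $\sum_uO_u\le\Gamma$. With the credits taken at the start of the iteration, this yields

$$p_v\ge\tfrac12\big(1/\omega+O_v/\Gamma\big).$$

Reveal the samples one at a time and put

$$X_j=\mathbf 1[v_j=v]\,G(\ell_j,Q_j)/p_v .$$

Then $0\le X_j\le c:=6\omega D$. The conditional mean of $X_j$, given the earlier samples, is $e_v(j)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_j(e_v(j)/2-X_j)/c\big)$ is a supermartingale. So, except with probability $e^{-L}$,

$$\sum_je_v(j)\le2\sum_jX_j+12\omega DL. \tag{4.3}$$

In one iteration $O_v$ grows by at most $4D$. Indeed, the gains before the last insertion total at most $D$, and the last gain is at most $3D$. The function $\chi(o)=(1/\omega+o/\Gamma)^{-1}$ is decreasing. Comparing a left Riemann sum of mesh at most $4D$ with its integral gives

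$$\sum_jX_j\le2\Big(\int_0^\Gamma\chi(o)\,do+4D\chi(0)\Big)=2\Gamma\log(1+\omega)+8\omega D .$$

Insert this into (4.3) and take a union bound over $v$. □

The next lemma is the only place where the sparsity assumption is used.

**Lemma 10** *If step 3 is reached and (4.2) holds, then $\mathbb E\psi_v(\bar x+\bar P\xi,1)\le\frac12$ for all $v$.*

**Proof.** Fix $v$ and the entire history of the phase. Expectations below are over fresh vectors $\xi,\zeta$. We track

$$\Psi=\mathbb E\psi_v(Z),\qquad Z=(s+S\xi+LD\,\zeta,\ \tau).$$

Initially $\Psi\le LD=T/4$, by regularity. Void iterations do not change $\Psi$.

Consider an accepted iteration that adds $x$ to $s$ and $P$ to $S$. Put

$$Z^+=Z+(x+P\xi,1),\qquad Z^0=Z+(x^0,1),\qquad \bar G(\ell)=\frac1N\sum_jG(\ell,Q_j),$$

where $j$ runs over this iteration. Let $\mathcal E$ be the event that $\|\xi\|,\|\zeta\|\le L\sqrt d$ and

$$\langle P\nabla\ell,\xi\rangle\le\Lambda\|P\nabla\ell\|\qquad\text{for all }\ell\in\mathcal C_v. \tag{4.4}$$

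The vectors $P\nabla\ell$ lie in at most $e^k$ subspaces of dimension at most $k+1$. The projection of $\xi$ onto one of them has norm above $\sqrt{k+1}+t$ with probability at most $e^{-t^2/2}$. Taking $t=(L-2)\sqrt k$ shows that (4.4) fails with probability at most $e^{-L}$. Hence $\mathbb P(\mathcal E^c)\le3e^{-L}$.

On $\mathcal E$, sublinearity, Observation 8 (iii) and (2.1) give

$$\psi_v(Z^+)\le T\big(2D+\tfrac32L^2\sqrt d\big)+3L^2D\sqrt d\le4TD .$$

Let $\ell=\operatorname{cut}_v(Z^+)$. By Observation 7, (4.4) and the triangle inequality, on $\mathcal E$ we have

$$\begin{aligned}
\psi_v(Z^+)-\psi_v(Z)&\le\hat\ell(x+P\xi)+10^{-2}\\
&\le\hat\ell(x)+\Lambda\|P\nabla\hat\ell\|+10^{-2}\le\bar G(\ell)+0.011 .
\end{aligned}$$

Outside $\mathcal E$ the difference is at most $2D+3\|P\xi\|$. This contributes less than $10^{-3}$ to the expectation.

It remains to replace $Z^+$ by the sampled point $Z^0$. For fixed $\xi$ with $\|\xi\|\le L\sqrt d$, the two points differ by $x-x^0+P\xi$, which has norm at most $D$. This amounts to a shift of $\zeta$ by a vector of norm at most $1/L$. Under the shifted law, the ratio of the shifted to the original Gaussian density exceeds $2$ with probability at most $e^{-L^2/8}$. Since $0\le\bar G\le3D$,

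$$\mathbb E_\zeta\bar G(\operatorname{cut}_v(Z^+))\le2\,\mathbb E_\zeta\bar G(\operatorname{cut}_v(Z^0))+3De^{-L^2/8}.$$

So the iteration increases $\Psi$ by at most $0.02+\frac2N\sum_je_v(j)$. Summing over the accepted iterations and using (4.2) gives

$$\Psi\le\frac T4+0.02\,T+\frac{26LD(D+\omega)}N<\frac T2$$

at the end. Jensen's inequality in $\zeta$ and homogeneity complete the proof. □

**Lemma 11** *If step 3 is reached and (4.2) holds, then the new data are regular and the new anchor lies in $Z_\alpha$.*

**Proof.** The new anchor is a convex combination of points of $Z_\alpha$.

Fix $v$ and put $\gamma(\xi)=\psi_v(\bar x+\bar P\xi,1)$. For $\ell\in\mathcal C_v$ with $\nu=\nu(\ell)$ we have

$$\ell(\bar x)+\langle\nabla\ell,\bar P\xi\rangle\le\gamma(\xi)\,\nu. \tag{4.5}$$

Taking expectations and using Lemma 10 gives $\ell(\bar x)\le\nu/2$. The new normalizer is therefore

$$\nu'=\tfrac12\big(\nu-\ell(\bar x)\big)\ge\nu/4>0 .$$

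In the old coordinates, let $\psi'(u)=\sup_{\ell\in\mathcal C_v}\max\{\langle\nabla\ell,u\rangle,0\}/\nu'$. Then $\mathbb E\psi'(\zeta)\le4$. By (4.5),

$$\frac{\langle\nabla\ell,\bar P\xi\rangle}{\nu'}\le2+\frac{(\gamma(\xi)-1)\nu}{\nu'}\le2+4\gamma(\xi),$$

so $\mathbb E\psi'(\bar P\xi)\le4$ as well. Since $\bar P\preceq\frac12(I+\bar P^2)$, inequality (2.2) gives

$$\mathbb E\psi'(\bar P^{1/2}\zeta)\le\mathbb E\psi'\big((\zeta+\bar P\xi)/\sqrt2\big)\le8/\sqrt2<6 .$$

The change of coordinates multiplies gradients by $\bar P^{1/2}/6$. So the second regularity condition holds.

For the width, let $\bar H$ be the average of the $H(Q_j)$ over all insertions in accepted iterations. The final set $Q$ lies in each $Q_j$, so Lemma 4 gives $w(\bar HQ)\le5\kappa d$. Put $X=72\Lambda\bar H$. Operator convexity and (3.1) give

$$36\bar P^{-1}\preceq X\preceq\tfrac14I+X^2 .$$

By (2.2), the new width satisfies

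$$w(6\bar P^{-1/2}Q)\le\tfrac12w(Q)+w(XQ)\le\tfrac12W+360\Lambda\kappa d\le W,$$

because $720\kappa\le L$. □

### 4.4. Convergence Analysis

**Theorem 12** *Consider an instance of sparsity level $k$ under the assumptions of Section 2, and let $d=m+\omega$. With probability at least $1-\varepsilon$, the algorithm returns $y\in Y$ and a valid lower bound $f_{\rm low}$ with $f(y)-f_{\rm low}\le\varepsilon$. It uses*

$$\tilde O\big(k^{1/2}d+k^{1/4}\omega\sqrt d\big)\ \text{ evaluations in }\ \tilde O\big(k^{1/4}\sqrt d\big)\ \text{ rounds.}$$

*If every evaluation takes at most one time unit, its time on $N_\Pi$ processes is*

$$\tilde O\Big(\frac{k^{1/2}d+k^{1/4}\omega\sqrt d}{N_\Pi}+k^{1/4}\sqrt d\Big).$$

**Proof.** There are at most $L$ runs, and each has at most $L$ phases. By Lemmas 9 and 11, all phases start and end with regular data, except with probability $L^2\omega e^{-L}\le\varepsilon$. Outside this event, each run has one of the two outcomes required in Section 2. One further round evaluates $f$ at its final anchor.

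By Observation 8, a phase has at most $T+2D+1=O(LD)$ iterations. Each iteration consists of at most $L+1$ rounds of at most $N$ evaluations. In total there are $O(L^4D)$ rounds and $O(L^4D(D+\omega))$ evaluations, where $D=O(L^2k^{1/4}\sqrt d)$. In the exceptional event, we stop the algorithm at this budget.

Finally, a round of $n$ evaluations takes time at most $n/N_\Pi+1$. □

**Remark 13** The cuts also give a primal solution of the convexified problem. Let $Y=[-1,1]^m$. By linear programming duality, there are convex combinations $\bar x_v$ of the returned solutions, with correspondingly combined objective value $\bar l$, such that

$$\bar l-\|b-A\bar x\|_1=f_{\rm low}.$$

Suppose that $f$ has an unconstrained minimizer $y^*\in\frac12Y$. Then $\bar l+(b-A\bar x)^Ty^*\le f(y^*)$. It follows that $\|b-A\bar x\|_1\le2\varepsilon$ and $\bar l\ge f(y^*)-\varepsilon$.

## 5. Lower Bounds

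We construct instances that hide a sequence of almost $\sqrt m$ labels. Each label can only be read with knowledge of its predecessor, and only from one unknown subproblem. The difficulty is to fit such a sequence into $m$ coordinates with sparse subgradients.

In this section $Y=[-1,1]^m$, the function $f$ has no linear term, and the notation is independent of Sections 3 and 4.

### 5.1. The Instances

Fix $\delta\in(0,\frac12)$ and let $m$ be large. Put

$$s=\lceil\log_2m\rceil,\qquad r=s^{\lceil3/\delta\rceil},\qquad R=6s,\qquad\mu=\frac1{6r},\qquad\eta=\frac\mu6 .$$

Choose a prime $p\in[rR,2rR]$ and distinct points $e_{j,i}\in\mathbb F_p$ for $1\le j\le r$ and $1\le i\le R$. The set $\Sigma$ of *labels* consists of all polynomials over $\mathbb F_p$ of degree less than $s$. Two distinct labels agree at fewer than $s$ points. The size $|\Sigma|=p^s$ grows faster than any power of $m$.

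Choose unit vectors $u_a,u_{ab}\in\mathbb R^q$, for $a,b\in\Sigma$, whose pairwise inner products are at most $\eta$ in absolute value. Normalized random sign vectors show that $q=O(\eta^{-2}\log|\Sigma|)$ suffices. Define

$$\varphi(a,b)=(1,u_a,u_{ab}),$$

$$F_{ab}(x_0,x_1,x_2)=(1+\mu)\langle u_a,x_1\rangle-\langle u_{ab},x_2\rangle-\mu x_0 .$$

The gradient of $F_{ab}$ has $\ell_1$-norm at most $\beta:=3\sqrt q$, and

$$F_{ab}(\varphi(a',b'))\in\begin{cases}\{0\},&a'=a,\ b'=b,\\ [1-\eta,\,1+\eta],&a'=a,\ b'\ne b,\\ [-3\mu/2,\,-\mu/2],&a'\ne a.\end{cases} \tag{5.1}$$

**The tree.** Take a complete tree in which each internal node has $K=rRp$ children, indexed by triples $(j,i,c)$ with $c\in\mathbb F_p$. Each node $\alpha$ owns a block $y_\alpha$ of $2q+1$ coordinates. Let the height $n$ be maximal with $2K^n(2q+1)\le m$. Unused coordinates are ignored.

Put $T=r^n$. For large $m$ we have $K\le72r^2s^2\le r^{2+\delta}$. Both $K$ and $q$ are polylogarithmic in $m$. Therefore

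$$T\ge m^{1/2-\delta/2}. \tag{5.2}$$

**The common part.** At an internal node, each tuple $(a_0,\dots,a_r)\in\Sigma^{r+1}$ defines an *atom*. This vector assigns $\varphi(a_0,a_r)$ to the node. To child $(j,i,c)$ it assigns $\varphi(a_{j-1},a_j)$ if $c=a_0(e_{j,i})$, and $0$ otherwise. Define polytopes $\mathcal P_\alpha$ as follows.

- At the root, take the convex hull of the atoms whose first label is the zero polynomial.
- At every other internal node, take the convex hull of all atoms and $0$.
- At a leaf, take the convex hull of all $\varphi(a,b)$ and $0$.

For each $\alpha$, consider the $\ell_\infty$-distance from $\mathcal P_\alpha$ of the blocks of $y$ at $\alpha$ and its children. Let $f_0(y)$ be the largest of these distances. This function contains no hidden information. We fix once and for all a rule for choosing nearest points and their convex representations.

**The hidden part.** Let $\sigma_0$ be the zero polynomial. Draw $\sigma_1,\dots,\sigma_T\in\Sigma$ and $v_1,\dots,v_T\in V$ independently and uniformly.

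Give the root the interval $[0,T]$. Give child $(j,i,c)$ the $j$-th of $r$ equal parts of its parent's interval.

The root is *active*. If $\alpha$ is active and has interval $[t,t']$, put $F_\alpha=F_{\sigma_t\sigma_{t'}}$, and declare its $rR$ children $(j,i,\sigma_t(e_{j,i}))$ active. An active leaf $\alpha$ with interval $[t-1,t]$ defines a *link of stage $t$*, namely the linear function $F_\alpha(y_\alpha)/\beta$. The links of stage $t$ depend only on $\sigma_0,\dots,\sigma_t$. Set

$$f_v=\max\big\{f_0,\ \text{all links of stages } t \text{ with } v_t=v\big\}.$$

If $f_v(y)=f_0(y)$, the oracle returns the gradient of an active affine piece of $f_0$, chosen by a fixed rule. Otherwise it returns the gradient of the first maximal link.

All these gradients have norm at most $1$ and at most $(K+1)(2q+1)$ nonzero entries. So the instance has sparsity level $(\log m)^{c}$ for some constant $c=c(\delta)$. Each $f_v$ is polyhedral. It therefore arises as in $(D)$ from a finite set $\Omega_v$ of negative gradients, with $A_{\bullet,v}=I$.

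### 5.2. Linking Local and Global Information

**Observation 14** *If $\alpha$ is an active internal node and $x\in\mathcal P_\alpha$, then*

$$F_\alpha(x_\alpha)\le\frac2R\sum_{\alpha'\text{ active child of }\alpha}F_{\alpha'}(x_{\alpha'}).$$

**Proof.** By linearity it suffices to consider an atom $(a_0,\dots,a_r)$. Let $(b_0,\dots,b_r)$ be the hidden labels at the division points of the interval of $\alpha$. If the two tuples coincide, both sides vanish.

Suppose $a_0\ne b_0$. Then fewer than $s$ active children receive a nonzero block. By (5.1), the right hand side is at least $-3\mu s/R=-\mu/2$, and the left hand side is at most $-\mu/2$.

Suppose $a_0=b_0$ but the tuples differ. Then each active child with first index $j$ receives $\varphi(a_{j-1},a_j)$. The first $j$ with $a_j\ne b_j$ contributes at least $R(1-\eta)$ to the sum. Every other $j$ contributes at least $-3\mu R/2$. So the right hand side is at least $2(1-\eta-\frac14)\ge1+\eta$, which bounds the left hand side. □

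Say that $y\in\mathbb R^m$ *exposes* the label $a$ if $F_{ab}(y_\alpha)/\beta>f_0(y)$ for some leaf $\alpha$ and some label $b$. A link of stage $t$ can affect the answer at $y$ only if $y$ exposes $\sigma_{t-1}$.

**Lemma 15**

(i) *Every point exposes at most $18rm$ labels.*

(ii) *We have $\min_Yf=0$. There is a map, independent of the hidden data, that sends every $y$ with $f(y)\le1/(4m)$ to $\sigma_T$.*

**Proof.** (i) Let $x$ be the nearest point to $y_\alpha$ in the polytope of the leaf $\alpha$. If $y$ exposes $a$ at this leaf, then $F_{ab}(x)>0$. Consider the weights of the vectors $\varphi(\cdot,\cdot)$ in the fixed representation of $x$. By (5.1), the vectors $\varphi(a,\cdot)$ carry at least a fraction $\mu/3$ of the total weight. At most $3/\mu=18r$ labels can do so, and there are at most $m$ leaves.

(ii) Assign $\varphi(\sigma_t,\sigma_{t'})$ to each active node with interval $[t,t']$, and assign $0$ to all other nodes. This point lies in $Y$ and has $f=0$. Also $f\ge0$ everywhere.

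Now let $f(y)\le\varepsilon=1/(4m)$. Then $f_0$ and all links are at most $\varepsilon$ at $y$. We claim that an active node $\alpha$ of height $h$ satisfies

$$F_\alpha(y_\alpha)\le\beta\varepsilon(5r)^h .$$

This holds at the leaves. At an internal node, let $x\in\mathcal P_\alpha$ be the nearest point. Observation 14 and induction give

$$F_\alpha(y_\alpha)\le F_\alpha(x_\alpha)+\beta\varepsilon\le2r\big(\beta\varepsilon(5r)^{h-1}+\beta\varepsilon\big)+\beta\varepsilon\le\beta\varepsilon(5r)^h .$$

Since $\beta(5r)^n\le m$, the same chain of inequalities gives $F_\alpha(x_\alpha)\le\frac14$ at the root. There $x_\alpha$ is a convex combination of the vectors $\varphi(\sigma_0,b)$. By (5.1), the label $b=\sigma_T$ has weight greater than $\frac12$. This identifies $\sigma_T$ from $y$. □

### 5.3. Complexity Analysis

**Theorem 16** *For every $\delta\in(0,\frac12)$ there is a constant $c$ with the following property. Fix $C\ge1$, let $m$ be sufficiently large, and let $1\le\omega\le m$. Suppose a randomized algorithm finds a $1/(4m)$-optimal point, with probability at least $\frac12$, for every instance on $[-1,1]^m$ of sparsity level $(\log m)^c$.*

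(i) *In the worst case it makes at least $m^{-\delta}(m+\omega\sqrt m)$ evaluations.*

(ii) *If it uses $N_\Pi\le m^C$ processes, synchronized or not, and each evaluation takes one time unit, then its worst case time is at least $m^{-\delta}$ times the expression (1.1).*

**Proof.** By averaging over the random bits, it suffices to bound the success probability of a deterministic algorithm on random instances. We prove three bounds.

*More than $\omega T/40$ evaluations are needed.* Suppose the algorithm makes at most this many. Simulate it with a counter $\tau$, initially $0$. When it evaluates subproblem $v_{\tau+1}$, increase $\tau$ by one. Answer each evaluation using only the links whose stage is at most the updated counter.

Consider an evaluation that is chosen while the counter equals $\tau$. Its simulated answer can differ from the true one only through a link of stage at least $\tau+2$. The point must then expose one of $\sigma_{\tau+1},\dots,\sigma_T$. These labels are uniform and independent of the simulated history. By Lemma 15 (i), the simulated and the true execution coincide except with probability at most

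$$\omega T\cdot T\cdot18rm/|\Sigma|=o(1).$$

When the counter reaches $\tau$, the index $v_{\tau+1}$ is uniform and independent of the simulated history. The answers do not depend on this index until it is hit. So the probability that it is hit within $\omega/20$ evaluations is at most $1/20$.

To reach $\tau=T$ within the budget, at least $T/2$ stages must be completed that quickly. By Markov's inequality, this has probability at most $1/10$. If the counter stays below $T$, the simulated output is independent of $\sigma_T$. By Lemma 15 (ii), the success probability is at most $1/10+o(1)$.

*Time at least $T$ is needed.* Simulate the algorithm by answering the evaluations started during $[t-1,t)$ with the links of stages at most $t$. These evaluations depend only on evaluations started before time $t-1$. They are therefore independent of $\sigma_t,\dots,\sigma_T$.

At most $m^CT$ evaluations start before time $T$. So, as above, the simulation is faithful except with probability $o(1)$. A simulated output produced before time $T$ is independent of $\sigma_T$. Hence an algorithm that stops before time $T$ succeeds with probability $o(1)$.

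*At least $(m-1)/\log_2(2m)$ evaluations are needed.* This is the usual counting argument. Let $f_1(y)=\|y-a\|_\infty$ with $a$ uniform in $\{\pm\frac12\}^m$, and let all other $f_v$ vanish. The subgradients have one nonzero entry. Given $y$, the answer is determined by the first maximizing coordinate $j$ and by $a_j$. So $M$ evaluations lead to at most $(2m)^M$ different outputs. Each output is $1/(4m)$-optimal for at most one $a$. Success probability $\frac12$ therefore requires $(2m)^M\ge2^{m-1}$.

By (5.2), the first and third bounds give at least $2m^{-\delta}(m+\omega\sqrt m)$ evaluations for large $m$. This proves (i). The time is at least this number divided by $N_\Pi$. It is also at least $T\ge2m^{1/2-\delta}$. This proves (ii). □

**Corollary 17** *Fix $\delta\in(0,\frac12)$ and $C\ge1$, and let $c$ be as in Theorem 16. Let $m$ be sufficiently large, $\omega\le m$, $N_\Pi\le m^C$, $k=(\log m)^c$ and $\varepsilon=1/(4m)$. Then the optimal worst case time for solving $(D)$ on $[-1,1]^m$, with unit time evaluations and success probability $\frac12$, is within a factor $m^\delta$ of (1.1).*

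**Proof.** Combine Theorems 12 and 16. □
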